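# SMOOTH PROXIMAL THRESHOLDING BEYOND ORTHONORMAL BASES

Claude

*Autonomous unpublished manuscript*

**Abstract**

An orthonormal basis lifts scalar proximity operators to proximity operators on vectors. The lifting is continuous, fixes zero and the identity, respects averages and compositions, and turns smooth thresholders into smooth operators. We determine all liftings of odd scalar proximity operators with these properties in finite-dimensional Euclidean spaces. Given the other properties, it suffices that one nonzero $C^2$ thresholder be lifted to a $C^2$ operator: the lifting is then coordinatewise thresholding in the normal frames of an isoparametric submanifold. The resulting list comprises coordinate, block, eigenvalue, and singular value thresholding, two exceptional cases of rank three, and families of rank two, some of which do not come from a group action. The conclusion fails if $C^2$ is replaced by $C^1$.

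## 1 Problem formulation

In what follows, $\mathcal H\neq\{0\}$ is a finite-dimensional real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. A *body* is a compact convex set with $0$ in its interior. The projector onto a body $\Omega$ is $P_\Omega$, its support function is $\sigma_\Omega$, and $\operatorname{soft}_\Omega=\mathrm{Id}-P_\Omega=\operatorname{prox}_{\sigma_\Omega}$.

The proximal thresholding method of Combettes and Pesquet rests on the following fact.

**Proposition 1.1** [6, Proposition 2.4 and Lemma 2.3] *The proximity operators on $\mathbb R$ are the nondecreasing nonexpansive functions. Applying such functions, each vanishing at $0$, to the coefficients of a vector in an orthonormal basis defines a proximity operator.*

Let $\mathcal P$ be the set of nondecreasing nonexpansive functions $\rho\colon[0,+\infty[\to[0,+\infty[$ with $\rho(0)=0$. We identify them with the odd proximity operators on $\mathbb R$. A *thresholder* is a nonzero $\rho\in\mathcal P$ that vanishes near $0$. The basic example is $s_t=\max\{\cdot-t,0\}$, where $t>0$.

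Fix an orthonormal basis $(e_k)$ and compact intervals $(\Omega_k)$ with $0$ in their interiors. Each coefficient of a vector can be written $t_k\omega_k$, where $t_k\ge0$ and $\omega_k$ is an endpoint of $\Omega_k$. Every $\rho\in\mathcal P$ then yields the proximity operator

$$\Theta_\rho\colon\sum_k t_k\omega_ke_k\mapsto\sum_k\rho(t_k)\omega_ke_k.\tag{1.1}$$

For $\rho=s_1$, this is soft thresholding on the intervals $(\Omega_k)$. The map $\rho\mapsto\Theta_\rho$ preserves compositions, so that scalar factorizations such as that of [6, Proposition 3.5] pass to $\mathcal H$. The next definition retains these features and discards the basis.

**Definition 1.2** A *thresholding calculus* on $\mathcal H$ assigns to each $\rho\in\mathcal P$ a proximity operator $\Theta_\rho$ on $\mathcal H$ in such a way that, for all $\rho$ and $\varrho$ in $\mathcal P$:

- (i) $\Theta_0=0$ and $\Theta_{\mathrm{Id}}=\mathrm{Id}$;
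- (ii) $(\forall\alpha\in[0,1])$ $\Theta_{\alpha\rho+(1-\alpha)\varrho}=\alpha\Theta_\rho+(1-\alpha)\Theta_\varrho$;
- (iii) $\Theta_{\rho\circ\varrho}=\Theta_\rho\circ\Theta_\varrho$;
- (iv) if a sequence $(\rho_n)$ in $\mathcal P$ converges pointwise to $\rho$, then $\Theta_{\rho_n}\to\Theta_\rho$ pointwise.

Its *threshold set* is $\Omega=\{x\in\mathcal H\mid\Theta_{s_1}x=0\}$.

Thresholding of block norms, eigenvalues, or singular values provides further calculi. These settings have been unified by normal decomposition systems [11], Fan–Theobald–von Neumann systems [9], and spectral decomposition systems [1], all of which postulate a spectral map satisfying a trace inequality. Smoothness is known to pass from scalar to spectral functions in symmetric matrices and Jordan algebras [12, 16]. A different source of calculi is the nonlinear spectral filtering of [2, 3], which relies on the following result.

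**Proposition 1.3** [2, Theorem 4.5] *Let $\Omega$ be a symmetric body such that, for every $u\in\mathcal H$, the element $p$ of least norm in $\partial\sigma_\Omega(u)$ satisfies $p\in\partial\sigma_\Omega(p)$. Then $(\operatorname{soft}_{t\Omega})_{t\ge0}$ is the gradient flow of $\sigma_\Omega$. In particular,*

$$(\forall s\ge0)(\forall t\ge0)\quad\operatorname{soft}_{s\Omega}\circ\operatorname{soft}_{t\Omega}=\operatorname{soft}_{(s+t)\Omega}.\tag{1.2}$$

We shall see that every body satisfying (1.2), for instance every centered regular polygon, is the threshold set of a calculus. The axioms alone therefore do not single out the familiar examples. However, (1.1) has one more property: $\Theta_\rho$ is as smooth as the thresholder $\rho$. This leads to the question studied here.

**Problem 1.4** Find all thresholding calculi on $\mathcal H$ for which there exists a thresholder $\varrho$ of class $C^2$ such that $\Theta_\varrho$ is of class $C^2$.

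Our main result (Theorem 4.4) states that these calculi are exactly those given by (1.1) in a *moving* orthonormal family, namely a parallel normal frame of an isoparametric submanifold, with a box of thresholds invariant under its Weyl group. They send all $C^\infty$ thresholders to $C^\infty$ operators. Thus, the spectral structure that is assumed in [1, 9, 11] is forced by the smoothness of a single operator. To our knowledge, no converse of this kind was available. Combining it with the classification of isoparametric submanifolds gives the list of solutions (Theorem 5.1). In particular, the only polyhedral solutions are those of (1.1).

Section 2 collects background material. Section 3 describes arbitrary calculi, and Section 4 treats the smooth ones. The list and two examples are in Section 5. Infinite-dimensional spaces are not considered.

## 2 Proximity operators and isoparametric manifolds

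Given a body $\Omega$, we set $S_t=\operatorname{soft}_{t\Omega}$ for $t\ge0$, and

$$F(u)=\partial\sigma_\Omega(u)=\{q\in\Omega\mid\langle q\mid u\rangle=\sigma_\Omega(u)\}.$$

The graph of $F$ is closed, $F(0)=\Omega$, and $F(tu)=F(u)$ for $t>0$. If $q\in F(u_i)$ for every $i$, then $q\in F(u)$ for every nonnegative combination $u$ of the $u_i$. Moreover,

$$u=S_tx\quad\Leftrightarrow\quad x-u\in tF(u).\tag{2.1}$$

**Lemma 2.1** [13] *Proximity operators are firmly nonexpansive. If $h\colon\mathcal H\to\mathbb R$ and $\|\cdot\|^2/2-h$ are convex, then $\nabla h$ is a proximity operator.*

**Definition 2.2** Let $M$ be a compact connected $C^\infty$ submanifold of $\mathcal H$ of codimension $r\ge1$, contained in a sphere centered at $0$ (a single point is allowed). Let $(e_i)_{1\le i\le r}$ be a smooth orthonormal frame of its normal bundle, and set

$$(\forall x\in M)(\forall\zeta\in\mathbb R^r)\quad J_x\zeta=\sum_{i=1}^r\zeta_ie_i(x),\qquad M_\zeta=\{J_y\zeta\mid y\in M\}.$$

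Then $M$ is a *framed isoparametric manifold* if, for every $\zeta$, the derivative of $x\mapsto J_x\zeta$ maps each tangent space into itself, with eigenvalues and multiplicities that do not depend on the point.

Every point of $\mathcal H$ is normal to $M$ at a nearest point of $M$. Hence $\mathcal H=\bigcup_{x\in M}\operatorname{ran}J_x$. The next facts are due to Terng. They are usually stated for *full* manifolds, i.e., those contained in no affine hyperplane, and the general case follows by passing to the affine hull.

**Lemma 2.3** [14, Chapter 6], [17, 18] *Let $M$ be a framed isoparametric manifold. There is a finite group $W$ generated by orthogonal reflections of $\mathbb R^r$, its Weyl group, such that the following hold for all $x\in M$ and $\zeta\in\mathbb R^r$.*

- (i) $J_x^{-1}(M_\zeta)=W\zeta$.
- (ii) $J_x^*(M_\zeta)=\operatorname{conv}(W\zeta)$.
- (iii) *For every $W$-invariant polynomial $\pi$, there is a polynomial $\widetilde\pi$ on $\mathcal H$ such that $\widetilde\pi\circ J_y=\pi$ for all $y\in M$.*
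- (iv) *If $W$ is the product of groups acting separately on the summands of an orthogonal decomposition of $\mathbb R^r$, then $\mathcal H$ and $M$ split accordingly into an orthogonal product.*

## 3 Thresholding calculi

We call a body *admissible* if it satisfies (1.2). Decompositions into orthogonal increments, and the filters (3.3) built from them, originate in [2, 3]; see also [20] for compositions of proximity operators. We give full proofs because we start from (1.2) and do not assume symmetry.

**Definition 3.1** A *chain* of a body $\Omega$ is a finite sequence $(c_i)_{1\le i\le r}$ of nonzero vectors whose partial sums $p_j=c_1+\cdots+c_j$ satisfy $p_j\in F(p_i)$ whenever $i\le j$. We put $p_0=0$.

For $i<j$, we have $\langle p_j\mid p_i\rangle=\sigma_\Omega(p_i)=\langle p_{j-1}\mid p_i\rangle$. The elements of a chain are therefore pairwise orthogonal, and $r\le\dim\mathcal H$.

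**Lemma 3.2** *Let $(c_i)_{1\le i\le r}$ be a chain, let $\lambda_1\ge\cdots\ge\lambda_r\ge0$, and let $t>0$. Then $S_t(\sum_i\lambda_ic_i)=\sum_is_t(\lambda_i)c_i$.*

*Proof.* Set $\lambda_{r+1}=0$, $k=\operatorname{card}\{i\mid\lambda_i>t\}$, and $u=\sum_is_t(\lambda_i)c_i$. Then $u$ is a nonnegative combination of $p_1,\dots,p_k$, so $p_j\in F(u)$ for $j\ge k$. Hence

$$\sum_i\lambda_ic_i-u=(t-\lambda_{k+1})p_k+\sum_{j>k}(\lambda_j-\lambda_{j+1})p_j\in tF(u),$$

and (2.1) applies. $\square$

**Proposition 3.3** *A body is admissible if and only if every $x\in\mathcal H$ can be written*

$$x=\sum_{i=1}^r\lambda_ic_i,\quad\text{where }(c_i)_{1\le i\le r}\text{ is a chain and }\lambda_1>\cdots>\lambda_r>0.\tag{3.1}$$

*Here $r=0$ if $x=0$. This decomposition is unique.*

*Proof.* Lemma 3.2 shows that (3.1) implies (1.2). It also gives uniqueness, since the $\lambda_i$ are the break points of $t\mapsto S_tx$ and the $c_i$ are the jumps of its derivative.

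Now assume (1.2). Take $q\in F(u)$ and set $v=S_su$. Since $S_1(u+q)=u$, we have $S_{1+s}(u+q)=v$. By (2.1),

$$\langle q+u-v\mid v\rangle=(1+s)\sigma_\Omega(v)\quad\text{and}\quad\langle u-v\mid v\rangle=s\sigma_\Omega(v).$$

Thus $q\in F(v)$, which proves that

$$F(u)\subset F(S_su).\tag{3.2}$$

Fix $x\ne0$ and set $u(t)=S_tx$. This path is continuous and vanishes exactly on some interval $[\lambda_1,+\infty[$. By (3.2), the faces $F(u(t))$ increase with $t$. Distinct nested faces have distinct dimensions. Hence there are numbers $0=\lambda_{r+1}<\lambda_r<\cdots<\lambda_1$ such that $F(u(t))$ is a fixed face $F_i$ on $]\lambda_{i+1},\lambda_i[$.

For $s<t$ in this interval, $(u(s)-u(t))/(t-s)$ belongs to $F_i$ by (1.2) and (2.1). It is orthogonal to $F_i-F_i$, since $u(s)$ and $u(t)$ are. It is therefore the point $p_i$ of least norm in $F_i$. Consequently $p_1\neq0$,

$$x=\sum_i(\lambda_i-\lambda_{i+1})p_i,\quad\text{and}\quad\langle p_j\mid p_i\rangle=\|p_i\|^2\ \text{ for }i\le j.$$

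If we show that $p_i\in F(p_i)$, it will follow that $p_j\in F(p_i)$ for $i\le j$. We then obtain (3.1) by setting $c_i=p_i-p_{i-1}$ and deleting zero terms.

Write $p=p_i$ and $F_i=F(v)$ with $v\neq0$. Take $\tau>0$ and set $y=v+\tau p$, so that $S_\tau y=v$. Apply the preceding analysis to $y$. On $]0,\tau[$, the step function $q(s)=-\frac{d}{ds}S_sy$ satisfies $q(s)\in F(S_sy)\subset F(v)$, and

$$\tau^2\|p\|^2=\Big\|\int_0^\tau q(s)\,ds\Big\|^2=\int_0^\tau\!\!\int_0^\tau\|q(\max\{s,s'\})\|^2\,ds\,ds'.$$

Since $p$ is the unique point of least norm in $F(v)$, we get $q=p$ almost everywhere. Thus $p\in F(v+tp)=F(p+v/t)$ for almost every $t\in\,]0,\tau[$. As $\tau$ is arbitrary, $p\in F(p)$. $\square$

Let $\Omega$ be admissible. We call the numbers $\lambda_i$ in (3.1) the *levels* of $x$, and set $\operatorname{sp}x=\{0,\lambda_1,\dots,\lambda_r\}$. Its largest element is the gauge of $\Omega$ at $x$. For any $f\colon[0,+\infty[\to\mathbb R$ with $f(0)=0$, define

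$$\Theta_fx=\sum_if(\lambda_i)c_i\quad\text{and}\quad\Lambda_f(x)=\sum_if(\lambda_i)\|c_i\|^2.\tag{3.3}$$

By merging equal levels, we see that (3.3) remains valid when $\lambda_1\ge\cdots\ge\lambda_r\ge0$. With $\kappa=\max_{q\in\Omega}\|q\|$, orthogonality gives

$$\|\Theta_fx\|\le\kappa\max_{\operatorname{sp}x}|f|,\qquad|\Lambda_f(x)|\le\kappa^2\max_{\operatorname{sp}x}|f|,\qquad|f|\le|g|\ \Rightarrow\ \|\Theta_fx\|\le\|\Theta_gx\|.\tag{3.4}$$

**Proposition 3.4** *The threshold set of a calculus is an admissible body. Conversely, an admissible body is the threshold set of exactly one calculus, which is given by (3.3). For this calculus, the following hold when $f(0)=0$.*

- (i) *If $f$ is continuous, then $\Theta_f$ is continuous and $\Theta_f=\nabla\Lambda_g$, where $g(t)=\int_0^tf$.*
- (ii) *If $f$ is nonexpansive, then so is $\Theta_f$.*

*Proof.* Let $\Theta$ be a calculus. By Definition 1.2(i)–(ii), it is additive and homogeneous as long as one stays within $\mathcal P$. Hence $C=\mathrm{Id}-\Theta_{s_1}=\Theta_{\min\{\cdot,1\}}$ is an idempotent proximity operator with fixed point set $\Omega$. Firm nonexpansiveness shows that $\Omega$ is closed and convex and that $\langle x-Cx\mid q-Cx\rangle\le0$ for $q\in\Omega$. Thus $C=P_\Omega$. Also $0\in\Omega$, since $s_1\circ0=0$.

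The identity $s_{\alpha t}\circ(\alpha\,\mathrm{Id})=\alpha s_t$, for $\alpha\in\,]0,1]$, now yields $\Theta_{s_t}=\operatorname{soft}_{t\Omega}$, and (1.2) follows from Definition 1.2(iii). By Definition 1.2(iv), $P_{t\Omega}x\to x$ as $t\to+\infty$ and $P_{t\Omega}x\to0$ as $t\downarrow0$. The first limit excludes a nonzero normal to $\Omega$ at $0$, and the second excludes a ray in $\Omega$. So $\Omega$ is a body. Finally, the operators $\Theta_{s_t}$ determine $\Theta_\rho$ for piecewise affine $\rho$, hence for all $\rho\in\mathcal P$.

Conversely, let $\Omega$ be admissible. If $f=s_t$ with $t\ge0$, then $\Theta_f=S_t$ and $\Lambda_g=\|S_t\cdot\|^2/2$, so (i) holds. It extends to all continuous $f$ by linearity and (3.4).

For $s>0$ and $t\ge0$, the operator $A=S_t-S_{t+s}=P_{s\Omega}\circ S_t$ is a Lipschitz gradient. At almost every point, $A$ and $S_t$ are differentiable and $DA$ is symmetric. Let $v$ be a unit eigenvector of $DA$ with eigenvalue $\theta$. Firm nonexpansiveness of $P_{s\Omega}$ gives

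$$\theta^2\le\theta\langle v\mid DS_tv\rangle,\quad\text{where}\quad\langle v\mid DS_tv\rangle\ge0.$$

Thus $\theta\ge0$, and $A$ is monotone. It follows that $\Theta_\rho$ is monotone for piecewise affine $\rho\in\mathcal P$, and then for all $\rho\in\mathcal P$. The same is true of $\mathrm{Id}-\Theta_\rho=\Theta_{\mathrm{Id}-\rho}$. By (i) and Lemma 2.1, $\Theta_\rho$ is a proximity operator. The four axioms are read off (3.3).

For (ii), write $\Theta_f=2\Theta_\rho-\mathrm{Id}$ with $\rho=(\mathrm{Id}+f)/2\in\mathcal P$. $\square$

## 4 Smooth thresholding calculi

In the next three statements, $\Theta$ is a calculus with threshold set $\Omega$, and $\varrho$ is a $C^2$ thresholder such that $\Theta_\varrho$ is $C^2$. Let $\mathcal A$ be the linear span of the functions $\varrho(\cdot/s)$, $s>0$. Since $\Theta_{\varrho(\cdot/s)}=\Theta_\varrho(\cdot/s)$, the operator $\Theta_g$ is $C^2$ for every $g\in\mathcal A$.

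**Lemma 4.1** *The following hold.*

- (i) *There exists $\delta>0$ such that every element of every chain has norm at least $\delta$.*
- (ii) *The Hausdorff distance between $\operatorname{sp}y$ and $\operatorname{sp}z$ is at most $\|y-z\|/\delta$. If $f(0)=0$ and $f$ is continuous at the points of $\operatorname{sp}y$, then $\Theta_f$ is continuous at $y$.*
- (iii) *The value and first two derivatives of a function in $\mathcal A$ can be prescribed arbitrarily at finitely many points of $]0,+\infty[$.*
- (iv) *If $f$ vanishes near $0$ and is $C^2$ near the levels of $y$, there exists $g\in\mathcal A$ such that $\Theta_fz=\Theta_gz+o(\|z-y\|^2)$ as $z\to y$.*

*Proof.* (i): Choose $0<s<t$ with $\varrho'(s)\ne\varrho'(t)$. Given a chain, an index $i$, and $\lambda\in\,]0,t]$, the point $y_\lambda=tp_{i-1}+\lambda c_i$ lies in $t\Omega$, and $\Theta_\varrho y_\lambda=\varrho(t)p_{i-1}+\varrho(\lambda)c_i$. Hence $D\Theta_\varrho(y_\lambda)c_i=\varrho'(\lambda)c_i$, and

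$$\|D\Theta_\varrho(y_t)-D\Theta_\varrho(y_s)\|\ge|\varrho'(t)-\varrho'(s)|,\quad\text{while}\quad\|y_t-y_s\|=(t-s)\|c_i\|.$$

The uniform continuity of $D\Theta_\varrho$ on $t\Omega$ bounds $\|c_i\|$ from below.

(ii): Let $d$ be the distance function to $\operatorname{sp}y$. Then $\Theta_dy=0$, and Proposition 3.4(ii) yields $\delta d(\lambda)\le\|\Theta_dz\|\le\|z-y\|$ for $\lambda\in\operatorname{sp}z$. Exchanging $y$ and $z$ proves the first claim. For the second, take a continuous $g$ equal to $f$ on $\operatorname{sp}y$ and apply (3.4) to $f-g$.

(iii): After a dilation, $\varrho$ vanishes exactly on $[0,1]$. Let $0<\mu'<\mu$. The functions $\varrho(\cdot/s)$ with $\mu'<s<\mu$ vanish near $[0,\mu']$. Their 2-jets at $\mu$ span $\mathbb R^3$. Indeed, otherwise $\varrho$ would satisfy a nontrivial equation

$$a_0\varrho(t)+a_1t\varrho'(t)+a_2t^2\varrho''(t)=0\quad\text{on }]1,\mu/\mu'[.$$

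Since $\varrho(1)=\varrho'(1)=0$, it would vanish there. The prescribed jets can thus be matched one at a time, from left to right.

(iv): Use (iii) to match the 2-jets of $f$ at the levels of $y$. Then apply (ii) and (3.4) to $f-g$. $\square$

A chain comes with an order and with signs. Smoothness allows us to change both.

**Proposition 4.2** *Let $(c_i)_{1\le i\le r}$ be a chain.*

- (i) *Every permutation of it is a chain. In particular, each $c_i$ lies on the boundary of $\Omega$.*
- (ii) *If $r$ is the largest length of a chain, then replacing any $c_i$ by the boundary point of $\Omega$ on the ray through $-c_i$ produces a chain.*

*Proof.* (i): It suffices to exchange $c_i$ and $c_{i+1}$. Choose

$$\mu_1>\cdots>\mu_i=\mu_{i+1}=m>\cdots>\mu_r>\mu_{r+1}=0,$$

and set $y=\sum_k\mu_kc_k$ and $y_\varepsilon=y+\varepsilon c_{i+1}$. Let $\eta$ be the characteristic function of an interval $[m-a,m+a]$, with $a>0$, which contains no other point of $\operatorname{sp}y$. Set $f_l(t)=\eta(t)(t-m)^l$ for $l\in\{1,2\}$.

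For small $\varepsilon\le0$, (3.3) gives $\Theta_{f_l}y_\varepsilon=\varepsilon^lc_{i+1}$. By Lemma 4.1(iv), this function of $\varepsilon$ has a two-sided Taylor expansion of order two at $0$. Therefore

$$\Theta_{f_l}y_\varepsilon=\varepsilon^lc_{i+1}+o(\varepsilon^2)\quad\text{as }\varepsilon\downarrow0.\tag{4.1}$$

Let $\chi_\theta$ be the characteristic function of $]\theta,+\infty[$. The inequality $|\chi_{1/2}(s)-s|\le2|s^2-s|$, valid for all real $s$, yields

$$|\eta\chi_{m+\varepsilon/2}-f_1/\varepsilon|\le2|f_2/\varepsilon^2-f_1/\varepsilon|.$$

By (3.4) and (4.1), $\Theta_{\eta\chi_{m+\varepsilon/2}}y_\varepsilon\to c_{i+1}$. For small $\varepsilon>0$, we also have $(1-\eta)\chi_{m+\varepsilon/2}=\chi_{m+a}$, and $\Theta_{\chi_{m+a}}y_\varepsilon\to p_{i-1}$ by Lemma 4.1(ii).

Now put $\theta_i=m+\varepsilon/2$ and fix $\theta_k\in\,]\mu_{k+1},\mu_k[$ for $k\ne i$. The vectors $q_k=\Theta_{\chi_{\theta_k}}y_\varepsilon$ are partial sums of the chain of $y_\varepsilon$, so $q_j\in F(q_k)$ for $k\le j$. As $\varepsilon\downarrow0$, we have $q_i\to p_{i-1}+c_{i+1}$, and $q_k\to p_k$ for $k\ne i$. These limits are the partial sums of the permuted sequence. It is a chain because the graph of $F$ is closed. Moving $c_i$ to the first position gives $c_i\in F(c_i)$, so $c_i$ is a boundary point.

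(ii): By (i), we may take $i=r$. Set $y=\sum_{k<r}\mu_kc_k$ with $\mu_1>\cdots>\mu_{r-1}>0$, and $y_\varepsilon=y-\varepsilon c_r$. Let $f$ equal $0$ near $0$ and $\mathrm{Id}$ near each $\mu_k$. For small $\varepsilon\le0$, we have $\Theta_fy_\varepsilon=y$. Lemma 4.1(iv) thus gives

$$y_\varepsilon-\Theta_fy_\varepsilon=-\varepsilon c_r+o(\varepsilon)\quad\text{as }\varepsilon\downarrow0.\tag{4.2}$$

By Lemma 4.1(ii), the left-hand side is the sum of those terms in the decomposition of $y_\varepsilon$ whose levels are near $0$. There is at least one such term, and there is at least one level near each $\mu_k$. Since $r$ is maximal, there is exactly one of each.

Let $(d_k)_{1\le k\le r}$ be the chain of $y_\varepsilon$. Lemma 4.1(ii) gives $d_k\to c_k$ for $k<r$. The vector $d_r$ lies on the boundary of $\Omega$ by (i), and its direction tends to that of $-c_r$ by (4.2). Passing to the limit proves the claim. $\square$

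**Proposition 4.3** *There exist a framed isoparametric manifold $M$ and a box $B=\Omega_1\times\cdots\times\Omega_r$, with $0\in\operatorname{int}B$, such that $J_x^{-1}(\Omega)=B$ for every $x\in M$.*

*Proof.* Let $r$ be the largest length of a chain, and let $U$ be the set of points with $r$ levels. By Lemma 4.1(ii), $U$ is open and the levels $\lambda_i$ are continuous on it. On $U$, set $e_i=c_i/\|c_i\|$ and $\xi_i=\lambda_i\|c_i\|$.

*Construction of $M$.* Fix $x\in U$. Let $\eta_i$ be a smooth function equal to $1$ near $\lambda_i(x)$ and to $0$ near the other points of $\operatorname{sp}x$. Near $x$,

$$c_i=\Theta_{\eta_i},\qquad\|c_i\|^2=\Lambda_{\eta_i},\qquad\lambda_i\|c_i\|^2=\Lambda_{\mathrm{Id}\cdot\eta_i}.$$

By Proposition 3.4(i), the gradients of the last two functions are $0$ and $c_i$. Hence $\|c_i\|$ is locally constant, and $\xi_i$ is $C^1$ with

$$\nabla\xi_i=e_i.\tag{4.3}$$

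Choose $g_1,\dots,g_r\in\mathcal A$ such that the matrix $(g_j(\lambda_i(x)))$ is the identity. Near $x$, the system $\Theta_{g_j}=\sum_ig_j(\lambda_i)c_i$ can be solved for the $c_i$, which are therefore $C^1$. By (4.3), the $\lambda_i$ are $C^2$. The same system then shows that the $c_i$ are $C^2$, and so the $\xi_i$ are $C^3$.

Fix $\bar x\in U$ and set $\bar\xi=\xi(\bar x)$. The points of $U$ having the same levels and the same norms $\|c_i\|$ as $\bar x$ form a bounded set, which is closed by Lemma 4.1(ii). Locally, this set is a level set of the submersion $\xi$. Its component $M$ through $\bar x$ is thus a compact connected $C^3$ manifold with orthonormal normal frame $(e_i)$. Since $x=J_x\bar\xi$ on $M$, it lies in a sphere centered at $0$.

*The box.* For $x\in M$, let $\Omega_i(x)=\{t\in\mathbb R\mid te_i(x)\in\Omega\}$. By Proposition 4.2, every choice of endpoints $\omega_i(x)$ of these intervals gives a chain $(\omega_i(x)e_i(x))$, in any order. Choose either the upper or the lower endpoint for each $i$. The point $\sum_i\lambda_i(\bar x)\omega_i(x)e_i(x)$ belongs to $U$ and depends continuously on $x$. The norms $|\omega_i(x)|$ of its chain elements are therefore constant on $M$.

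So the intervals $\Omega_i$ do not depend on $x$. Writing $\zeta=(t_i\omega_i)_i$, with $t_i\ge0$ and $\omega_i$ an endpoint of $\Omega_i$, we obtain

$$(\forall x\in M)\quad\Theta_f(J_x\zeta)=J_x\big((f(t_i)\omega_i)_i\big).\tag{4.4}$$

The choice $f=s_1$ gives $J_x^{-1}(\Omega)=B$.

*Principal curvatures.* Set $A_i=De_i=\nabla^2\xi_i$ on $U$. A small displacement along $e_j$ does not change the chain of a point, so $A_ie_j=0$. As $A_i$ is symmetric, its range at $x\in M$ is tangent to $M$. Differentiating $A_i\nabla\xi_j=0$ gives

$$D^3\xi_i(e_j,\cdot,\cdot)+A_iA_j=0.$$

Thus $A_iA_j$ is symmetric, and the $A_i$ commute.

Let $v$ be a common eigenvector tangent to $M$ at $x$, say $A_iv=\alpha_iv$, and put $\alpha(\zeta)=\sum_i\alpha_i\zeta_i$. The derivative of $x\mapsto J_x\zeta$ along $v$ is $\alpha(\zeta)v$. In particular, $\alpha(\bar\xi)=1$. If $f$ is nonexpansive and $f(0)=0$, then (4.4) and Proposition 3.4(ii) show that

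$$\alpha\big((t_i\omega_i)_i\big)=0\quad\Rightarrow\quad\sum_i\alpha_if(t_i)\omega_i=0.\tag{4.5}$$

Fix $i$ with $\alpha_i\ne0$. At each point of $\ker\alpha$, either $t_i=0$ or $t_i=t_j$ for some $j\ne i$. Otherwise, a function $f$ that is nonzero at $t_i$ and zero at the other $t_j$ would contradict (4.5). Hence $\ker\alpha$ is covered by the finitely many hyperplanes

$$\{\zeta_i=0\}\quad\text{and}\quad\{\zeta_i/\omega_i=\zeta_j/\omega_j\},$$

where $j\neq i$ and $\omega_i,\omega_j$ range over the endpoints. It must equal one of them. Since $\alpha(\bar\xi)=1$, the form $\alpha$ belongs to a finite set that does not depend on $x$.

Take $\zeta$ at which the forms in this set have distinct values. The characteristic polynomial of $\sum_i\zeta_iA_i(x)$ on the tangent space is continuous in $x$ and takes finitely many values. It is thus constant, and each form $\alpha$ has a constant multiplicity $m_\alpha$ on $M$.

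*Regularity.* Points near $M$ have the form $y=J_x\zeta$, with $x\in M$ and $\zeta$ near $\bar\xi$. They satisfy $\xi(y)=\zeta$ and $e_i(y)=e_i(x)$. Differentiating the latter identity along $v$ gives $\alpha(\zeta)A_i(y)v=\alpha_iv$. Hence, near $M$,

$$\Delta\xi_i=\sum_{\alpha\,:\,m_\alpha>0}m_\alpha\frac{\alpha_i}{\alpha(\xi)}\qquad(1\le i\le r).$$

The right-hand sides are smooth functions of $\xi$. Interior regularity for Poisson's equation, applied repeatedly, shows that $\xi$ is $C^\infty$ near $M$. All the requirements of Definition 2.2 are met. $\square$

We can now solve Problem 1.4.

**Theorem 4.4** *Let $\Theta$ be a thresholding calculus on $\mathcal H$ with threshold set $\Omega$. The following are equivalent.*

- (i) *$\Theta_\varrho$ is $C^2$ for some $C^2$ thresholder $\varrho$.*
- (ii) *$\Theta_\rho$ is $C^\infty$ for every $C^\infty$ thresholder $\rho$.*
- (iii) *There exist a framed isoparametric manifold $M$ and a compact box $B=\Omega_1\times\cdots\times\Omega_r$, invariant under the Weyl group of $M$ and with $0\in\operatorname{int}B$, such that*

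$$\Omega=\bigcup_{x\in M}J_x(B).\tag{4.6}$$

*Moreover, every set of the form described in (iii) is the threshold set of a calculus, which is given by (4.4).*

*Proof.* (ii)$\Rightarrow$(i): Clear.

(i)$\Rightarrow$(iii): Proposition 4.3 gives (4.6), since the ranges of the $J_x$ cover $\mathcal H$. If $\zeta\in B$ and $w\in W$, Lemma 2.3(i) yields $J_xw\zeta\in M_\zeta\subset\Omega$. Thus $w\zeta\in B$.

Next, let $\Omega$ be any set as in (iii). By Lemma 2.3(ii), $J_x^*(\Omega)=B$ for every $x\in M$. Conversely, if $y=J_x\zeta$ and $J_x^*y\in B$, then $\zeta\in B$ and $y\in\Omega$. Therefore

$$\Omega=\bigcap_{x\in M}(J_x^*)^{-1}(B)$$

is a body, and $\sigma_\Omega\circ J_x=\sigma_B$. It follows that $J_x$ maps chains of $B$ to chains of $\Omega$. For any choice of endpoints $\omega_i$, the vectors $\omega_ie_i(x)$ thus form a chain in any order. Every point of $\mathcal H$ then has a decomposition (3.1). Propositions 3.3 and 3.4 provide the calculus and formula (4.4).

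(iii)$\Rightarrow$(ii): Let $\rho$ be a $C^\infty$ thresholder and set $g(t)=\int_0^t\rho$. In the notation of (4.4),

$$\Lambda_g(J_x\zeta)=\sum_i\omega_i^2g(t_i)=:h(\zeta).$$

The function $h$ is $C^\infty$ because $g$ vanishes near $0$. It is $W$-invariant by Lemma 2.3(i). Schwarz's theorem on smooth invariants of compact linear groups [15] gives $h=G(\pi_1,\dots,\pi_k)$, where $G$ is $C^\infty$ and the $\pi_j$ are $W$-invariant polynomials. By Lemma 2.3(iii), $\Lambda_g=G(\widetilde\pi_1,\dots,\widetilde\pi_k)$. Hence $\Theta_\rho=\nabla\Lambda_g$ is $C^\infty$. $\square$

**Remark 4.5** The implication (iii)$\Rightarrow$(ii) is of the same nature as the differentiability results of [12, 16], and it rests on Terng's theory. The main contribution is (i)$\Rightarrow$(iii), in which no group, algebra, or trace inequality is assumed. Symmetry of $\Omega$ is not assumed either, and the asymmetric intervals of [6] remain among the solutions.

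**Corollary 4.6** *If Theorem 4.4(i) holds and $\Omega$ is a polytope, then $\Theta$ is given by (1.1) for some orthonormal basis of $\mathcal H$.*

*Proof.* Let $\omega$ be a vertex of $B$ and let $x\in M$. Suppose that $J_x\omega$ is the midpoint of $q$ and $q'$ in $\Omega$, with $q\in M_\zeta$ and $\zeta\in B$. Since $\omega$ is extreme in $B$, we have $\omega=J_x^*q\in\operatorname{conv}(W\zeta)$, and then $\omega\in W\zeta$. Thus $\|q\|=\|J_x^*q\|$ and $q=J_x\omega$.

The connected set $M_\omega$ therefore consists of extreme points of $\Omega$, and it is a singleton. The vertices of $B$ span $\mathbb R^r$, so $J_x$ does not depend on $x$. Its range is then $\mathcal H$, and (4.4) reduces to (1.1). $\square$

## 5 Applications

### 5.1 The list of threshold sets

We use two classification theorems. A full isoparametric manifold whose Weyl group is irreducible of rank at least $3$ is a principal orbit of the isotropy representation of an irreducible symmetric space [19]. One with Weyl group $A_2$ is, up to congruence, a set of traceless Hermitian $3\times3$ matrices with prescribed distinct eigenvalues, over the reals, complex numbers, quaternions, or octonions [4].

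**Theorem 5.1** *Up to linear isometry, the threshold sets of the solutions to Problem 1.4 are exactly the orthogonal products of sets of the following types.*

- (i) *The elements of a simple Euclidean Jordan algebra, equipped with its trace form, whose eigenvalues lie in $[\underline\omega,\overline\omega]$, where $\underline\omega<0<\overline\omega$. This includes intervals of $\mathbb R$.*
- (ii) *A Euclidean ball centered at $0$.*
- (iii) *$\{(u,v)\in\mathbb R^k\times\mathbb R^l\mid\|u\|+\|v\|\le\omega\}$, where $k,l\ge2$ and $\omega>0$.*
- (iv) *The convex hull of a focal submanifold of an isoparametric hypersurface with four distinct principal curvatures in a sphere centered at $0$.*
- (v) *$K\cdot B$, where $K$ is the isotropy group of an irreducible symmetric space of rank $r\ge3$, and $B$ is a centered cube in a maximal abelian subspace, on whose axes the Weyl group acts as $B_r$ or $D_r$.*

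*Proof.* Take $M$ and $B$ as in Theorem 4.4(iii). The group $W$ permutes the facets of $B$, so it consists of signed permutations. Each of its reflections either changes the sign of one coordinate or exchanges two coordinates up to sign. By Lemma 2.3(iv), $\Omega$ is a product over the orbits of $W$ on the coordinate axes. We may therefore assume that there is one orbit.

Join two indices when a reflection in $W$ exchanges the corresponding axes. This graph is connected. After changing the signs of some $e_i$ along a spanning tree, $W$ contains all permutation matrices. The intervals $\Omega_i$ are then equal, and $W$ is the permutation group, $D_r$, or $B_r$. In the last two cases the interval is symmetric.

Suppose that $W$ is the permutation group. By Lemma 2.3(ii), $u=\sum_ie_i(x)$ is constant. If $r=1$, then $\mathcal H=\mathbb Ru$. Otherwise, $M$ is a translate of a full isoparametric manifold in $u^\perp$ with Weyl group $A_{r-1}$. It is a sphere if $r=2$. If $r\ge3$, the two theorems above and the table of restricted root systems [10, Chapter X] identify $u^\perp$ with a space of traceless Hermitian $r\times r$ matrices, the octonions occurring only for $r=3$. In each case, $\mathcal H$ becomes a simple Euclidean Jordan algebra with unit $u$ [7]. Since the isometries of the root system $A_{r-1}$ are the permutations and their negatives, the $(e_i(x))$ are its Jordan frames, after composing with $-\mathrm{Id}$ on $u^\perp$ if necessary. This is (i).

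In the remaining cases, $W$ fixes no nonzero vector and $M$ is full.

- If $W=B_1$, then $M$ is a sphere, which gives (ii).
- If $W=D_2$, then $M$ is a product of two spheres by Lemma 2.3(iv). Their normal directions are the diagonals of $B$, which gives (iii).
- If $W=B_2$, then $M$ is a hypersurface of a sphere with four distinct principal curvatures. For a vertex $\omega$ of $B$, the set $M_\omega$ is a focal submanifold of a dilate of $M$. Since $B=\operatorname{conv}(W\omega)$, we get $\Omega=\operatorname{conv}M_\omega$, which is (iv).
- If $r\ge3$, then [19] gives (v).

Conversely, the same identifications put each listed set in the form (4.6). In (iv), both focal submanifolds occur, as one sees by rotating the frame through $\pi/4$. Finally, the form (4.6) is preserved under orthogonal products. $\square$

**Remark 5.2** By the tables in [10, Chapter X], type (v) consists of two exceptional bodies of rank $3$, in dimensions $27$ and $54$, together with operator norm balls in the following spaces:

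- rectangular real, complex, or quaternionic matrices;
- symmetric complex matrices;
- skew-symmetric real or complex matrices;
- skew-Hermitian quaternionic matrices.

For these balls, $\Theta_\rho$ is singular value thresholding. The hypersurfaces in (iv) have also been classified, the last case being settled in [5]. Apart from two homogeneous families, they are those of Section 5.3.

### 5.2 First example

This example shows that $C^2$ cannot be replaced by $C^1$ in Theorem 4.4(i). Let $\Omega\subset\mathbb R^2$ be a regular polygon centered at $0$, other than a square. If $c_1$ is the midpoint of an edge and $c_1+c_2$ is an endpoint of that edge, then $(c_1,c_2)$ is a chain. The cones

$$\{\lambda_1c_1+\lambda_2c_2\mid\lambda_1\ge\lambda_2\ge0\}$$

cover the plane, so $\Omega$ is admissible.

Let $\rho$ be a $C^1$ thresholder. On such a cone, the derivative of $\Theta_\rho$ is $\rho'(\lambda_1)\Pi_1+\rho'(\lambda_2)\Pi_2$, where $\Pi_i$ is the projector onto $\mathbb Rc_i$. On the ray $\lambda_1=\lambda_2$, it equals $\rho'(\lambda_1)\mathrm{Id}$ from both sides. Across the ray $\lambda_2=0$, the adjacent chain is $(c_1,-c_2)$, which has the same projectors. Hence $\Theta_\rho$ is $C^1$. Yet, by Corollary 4.6, no $C^2$ thresholder is lifted to a $C^2$ operator.

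### 5.3 Second example

Let $Q_0,\dots,Q_m$ be symmetric matrices of order $2l$, where $1\le m\le l-2$, such that $Q_iQ_j+Q_jQ_i=2\delta_{ij}\mathrm{Id}$. Set

$$\theta(x)=\Big(\sum_{i=0}^m\langle Q_ix\mid x\rangle^2\Big)^{1/2}.$$

By [8], the level sets of $\theta$ in the unit sphere, for values in $]0,1[$, are isoparametric hypersurfaces with four distinct principal curvatures. The values $0$ and $1$ give the focal submanifolds. If $\theta(x)\ne0$, define

$$Q_x=\frac1{\theta(x)}\sum_{i=0}^m\langle Q_ix\mid x\rangle Q_i\quad\text{and}\quad x_\pm=\frac{x\pm Q_xx}2.$$

Then $Q_x$ is a symmetric involution and $\|x_\pm\|^2=(\|x\|^2\pm\theta(x))/2$.

Suppose that $0<\theta(x)<\|x\|^2$. The vectors $e_\pm=x_\pm/\|x_\pm\|$ form a parallel normal frame of the hypersurface through $x$. A combination $Q$ of the $Q_i$ that is orthogonal to $Q_x$ anticommutes with it and satisfies $\langle Qx\mid x\rangle=0$. Its quadratic form thus vanishes on $\operatorname{span}\{e_+,e_-\}$, and

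$$\theta(ae_++be_-)=|a^2-b^2|.$$

The mirrors of $W$ are therefore the axes and the diagonals. The square $[-1,1]^2$ yields

$$\Omega=\{x\mid\|x\|^2+\theta(x)\le2\},\qquad\Theta_\rho x=\rho(\|x_+\|)\frac{x_+}{\|x_+\|}+\rho(\|x_-\|)\frac{x_-}{\|x_-\|},$$

the formula being extended by continuity to all of $\mathbb R^{2l}$.

This is block thresholding in which the two blocks are selected by the input. By Theorem 4.4, these operators are proximity operators, they compose as their scalar rules do, and they are $C^\infty$ whenever $\rho$ is a $C^\infty$ thresholder. For $m=3$ and $l=8$, the hypersurfaces are inhomogeneous [8]. We thus obtain a smooth calculus on $\mathbb R^{16}$ in which, unlike for eigenvalue or singular value thresholding, the points with two prescribed distinct levels do not form an orbit of any group of isometries.

## References

[1] H. T. Bùi, M. N. Bùi, and C. Clason, Convex analysis in spectral decomposition systems, arXiv:2503.14981.

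[2] L. Bungert, M. Burger, A. Chambolle, and M. Novaga, Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals, *Anal. PDE*, vol. 14, pp. 823–860, 2021.

[3] M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers, Spectral decompositions using one-homogeneous functionals, *SIAM J. Imaging Sci.*, vol. 9, pp. 1374–1408, 2016.

[4] É. Cartan, Sur des familles remarquables d'hypersurfaces isoparamétriques dans les espaces sphériques, *Math. Z.*, vol. 45, pp. 335–367, 1939.

[5] Q.-S. Chi, Isoparametric hypersurfaces with four principal curvatures, IV, *J. Differential Geom.*, vol. 115, pp. 225–301, 2020.

[6] P. L. Combettes and J.-C. Pesquet, Proximal thresholding algorithm for minimization over orthonormal bases, *SIAM J. Optim.*, vol. 18, pp. 1351–1376, 2007. Numbering follows the preprint of September 9, 2006.

[7] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*. Oxford University Press, 1994.

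[8] D. Ferus, H. Karcher, and H.-F. Münzner, Cliffordalgebren und neue isoparametrische Hyperflächen, *Math. Z.*, vol. 177, pp. 479–502, 1981.

[9] M. S. Gowda, Optimizing certain combinations of spectral and linear/distance functions over spectral sets, arXiv:1902.06640.

[10] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

[11] A. S. Lewis, Group invariance and convex matrix analysis, *SIAM J. Matrix Anal. Appl.*, vol. 17, pp. 927–949, 1996.

[12] A. S. Lewis and H. S. Sendov, Twice differentiable spectral functions, *SIAM J. Matrix Anal. Appl.*, vol. 23, pp. 368–386, 2001.

[13] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.

[14] R. S. Palais and C.-L. Terng, *Critical Point Theory and Submanifold Geometry*, Lecture Notes in Math. 1353. Springer, 1988.

[15] G. W. Schwarz, Smooth functions invariant under the action of a compact Lie group, *Topology*, vol. 14, pp. 63–68, 1975.

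[16] D. Sun and J. Sun, Löwner's operator and spectral functions in Euclidean Jordan algebras, *Math. Oper. Res.*, vol. 33, pp. 421–445, 2008.

[17] C.-L. Terng, Isoparametric submanifolds and their Coxeter groups, *J. Differential Geom.*, vol. 21, pp. 79–107, 1985.

[18] C.-L. Terng, Convexity theorem for isoparametric submanifolds, *Invent. Math.*, vol. 85, pp. 487–492, 1986.

[19] G. Thorbergsson, Isoparametric foliations and their buildings, *Ann. of Math.*, vol. 133, pp. 429–446, 1991.

[20] Y. Yu, On decomposing the proximal map, in *Advances in Neural Information Processing Systems 26*, pp. 91–99, 2013.
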